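\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Poi}{\mathsf{Poi}}
\newcommand{\capm}{\mathsf{cap}}
\newcommand{\loc}{\mathsf{loc}}
\newcommand{\unsat}{\mathsf{unsat}}
\newcommand{\cov}{\mathsf{cov}}
\newcommand{\mt}{m^{\mathrm{test}}_\epsilon}
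\newcommand{\ip}[1]{\langle #1\rangle}

\title{The Critical Dimension for Testing Clusterability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distribution on $\bR^n$ is $k$-clusterable if $k$ unit balls cover its support. Blais, Ferreira
Pinto Jr., \& Harms proved that testing this property requires $\Omega(nk/\log(nk))$ samples, where
the logarithm is inherited from support-size estimation. We ask in which dimensions such a saving
really exists, and find a threshold at $n=\Theta(\log\log k/\log\log\log k)$. Below the threshold
there is a two-sided tester that uses $o(k)$ samples. Above it, no tester improves by more than a
constant factor on checking whether the sample itself is clusterable.

More precisely, for small constant distance the two-sided sample complexity is of order
\[
  k\cdot\min\left\{n\log\log k,\;\; n\log n,\;\; \frac{n^{\Theta(n)}}{\log k}\right\}.
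\]
The lower bounds combine a hybrid argument for random spherical caps with error-correcting codes
whose checks are local in Euclidean space.
\end{abstract}

\section{Introduction}

Can we tell whether a distribution has $k$ clusters from a sample with fewer than $k$ points? Such a
sample can always be split into $k$ clusters, so it proves nothing. Nevertheless, when a cluster is a
single point the answer is yes: support size can be tested with $\Theta(k/\log k)$ samples
\cite{VV11,WY19,FH26}. This paper studies what happens to that saving when a cluster is a Euclidean
ball.

The problem was introduced by Alon, Dar, Parnas, \& Ron \cite{ADPR03}, and we use the
distribution-free version of Blais, Ferreira Pinto Jr., \& Harms \cite{BFH21}. A distribution $\cD$
on $\bR^n$ is \emph{$k$-clusterable} if its support lies in a union of $k$ closed unit balls. It is
\emph{$\epsilon$-far} if every such union has mass at most $1-\epsilon$. A tester sees independent
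samples from $\cD$. It must accept in the first case and reject in the second, each with probability
at least $2/3$, and it is \emph{one-sided} if it always accepts in the first case. Write $\mt(n,k)$
for the least sample size of a tester with two-sided error. The simplest one-sided tester is the
\emph{consistency tester}, which accepts when $k$ unit balls cover the sample.

For small constant $\epsilon$, the best published bounds we know of are
\[
  \Omega\left(\frac{nk}{\log(nk)}\right)\;\le\;\mt(n,k)\;\le\; O(nk\log k).
\]
The upper bound is the VC dimension of unions of $k$ balls \cite{BEHW89,ADPR03,CMK19}. The lower
bound is proved in \cite{BFH21}, for $k$ up to about $2^{n/6}$, by a reduction from support-size
estimation, and this is where its denominator comes from. The same denominator appears in the bound
of \cite{BFH21} for halfspaces, where it was recently shown to be an artifact \cite{CFHPS26}. For
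clusterability one may expect either behaviour, since a ball is something like a point when $n$ is
small and something like a halfspace when $n$ is large. So we ask:
\begin{quote}
\emph{Up to which dimension can $k$-clusterability be tested with fewer samples than the consistency
tester needs?}
\end{quote}

\subsection{Our results}

We determine $\mt(n,k)$ for all $n$ and $k$, up to constant factors and the constant in one exponent.
Throughout, $\log$ is to base $2$ and $\ell:=\min\{n,\log k\}$.

\begin{theorem}\label{thm:main}
For every sufficiently small constant $\epsilon>0$ there are $c,C>0$ such that, for all $n,k\ge2$,
\[
  c\,k\min\left\{n\log(2\ell),\;\frac{n^{cn}}{\log k}\right\}
  \;\le\;\mt(n,k)\;\le\;
  C\,k\min\left\{n\log(2\ell),\;\frac{n^{Cn}}{\log k}\right\}.
\]
The upper bound $Cnk\log(2\ell)$ is attained by the consistency tester.
\end{theorem}

There are three regimes, shown below for a suitable constant $c'>0$.
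\begin{center}
\begin{tabular}{l|l|l|l}
Number of clusters & $\mt(n,k)$ & Lower bound & Upper bound\\ \hline
$k\le 2^n$ \rule{0pt}{3ex} & $\Theta(nk\log\log k)$
  & Theorem~\ref{thm:few} & Theorem~\ref{thm:one-sided}\\
$2^n\le k\le 2^{n^{c'n}}$ \rule{0pt}{3ex} & $\Theta(nk\log n)$
  & Theorem~\ref{thm:many} & Theorem~\ref{thm:one-sided}\\
$k\ge 2^{n^{Cn}}$ \rule{0pt}{3ex} & $n^{\Theta(n)}\cdot k/\log k$
  & Theorem~\ref{thm:beyond} & Theorem~\ref{thm:two-sided}
\end{tabular}
\end{center}
Solving $n^{\Theta(n)}=\log k$ for $n$ answers our question.

\begin{corollary}\label{cor:critical}
Fix a sufficiently small $\epsilon>0$ and let $n^*:=\log\log k/\log\log\log k$. There are $c,C>0$
such that, for large $k$:
\begin{enumerate}
\item If $2\le n\le cn^*$ then $\mt(n,k)=O(k/\sqrt{\log k})$, while every one-sided tester needs more
than $k$ samples.
\item If $n\ge Cn^*$ then the consistency tester is optimal among two-sided testers, up to a constant
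factor.
\end{enumerate}
\end{corollary}

We compare the three regimes with earlier work.

\begin{description}
\item[Few clusters.]
In the range treated by \cite{BFH21}, we improve the lower bound by a factor of
$\log(nk)\log\log k$. The result exceeds the number $nk$ of real parameters, and it is below the VC
dimension, which is $\Theta(nk\log k)$ for $n\ge4$ \cite{CMK19}. A similar iterated logarithm occurs
in the work of Montanari, Zhong, \& Zhou \cite{MZZ21}, which determines when a random point set
misses a single spherical cap.

\item[Many clusters.]
The lower bound $\Omega(nk\log n)$ persists until $k$ is doubly exponential in $n\log n$. Beretta,
Harms, \& Koch \cite{BHK26} ask for which classes the consistency tester is optimal. It is optimal
for juntas \cite{BHK26} and halfspaces \cite{CFHPS26}, and not for support size \cite{GR16,FH26}.
Clusterability has both behaviours, and Corollary~\ref{cor:critical} locates the transition.

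\item[Low dimension.]
In every fixed dimension we get $\mt(n,k)=\Theta(k/\log k)$, with no slack in the radius or in the
number of balls. The closest result we know is that the optimal $k$-means cost in fixed dimension can
be estimated, to a suitable additive error, from $\Theta(k/\log k)$ samples \cite{kM27}. We also show
that the leading constant grows as $n^{\Theta(n)}$.
\end{description}

\subsection{Our techniques}

\paragraph{Light and heavy spheres.}
We would like a mixture of $k$ random caps to look like the uniform distribution on a sphere. The
obstacle is that pairs of samples from one cap are correlated. So we put caps in the far instance
too, and match the power sums of their weights, as in lower bounds for support size
\cite{RRSS09,VV11,WY19}. A second moment calculation shows that exchanging a few caps cannot be
detected against a uniform background. A clusterable distribution has no such background, but each
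exchange releases some uniform mass, which then hides the next and slightly larger exchange. This
produces a \emph{light} distribution that is cheap to cover and a \emph{heavy} one that is not. Only
constantly many power sums are matched, so no logarithm is lost.

\paragraph{Local codes.}
When $k$ is huge we cannot just take independent copies of this construction, since the tester may
identify the type of a small fraction of them. Instead we place spheres on the edges of a graph, so
that covering the heavy ones is a vertex cover problem, and let the types encode a system of linear
equations. The passage from locally satisfiable equations to vertex cover follows
\cite{FGLSS96,BOT02}. To fit the system in $\bR^n$ we use a Tanner code \cite{Tan81} on a torus of
dimension $\Theta(n)$. Its distance is $n^{\Omega(n)}$, and the lower bound holds as long as the
distance exceeds $\log k$.

\paragraph{Upper bounds.}
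The two-sided tester cuts space into cells with the shifting strategy of Hochbaum \& Maass
\cite{HM85}. Each cell needs only $n^{O(n)}$ balls. The tester predicts how many balls a much larger
sample would need, using products of the smoothed Good--Toulmin estimators of Orlitsky, Suresh, \& Wu
\cite{OSW16}. Finally, to show that the lower bounds in the first two regimes are tight, we analyze
the consistency tester using Maurey's empirical method and double sampling.

\section{Lower Bound for Few Clusters}\label{sec:few}

By scaling, we may fix any radius for the balls in a lower bound. We may also use fewer than $n$
dimensions. From now on, $c$ and $C$ denote positive absolute constants that may change from line to
line.

\subsection{Ingredient 1: Poisson samples}

For a random finite measure $Y$, let $\Poi(Y)$ be the law of a Poisson process with intensity $Y$,
averaged over $Y$. We call a measure clusterable or $\epsilon$-far if its normalization is.

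\begin{proposition}\label{prop:poisson}
Let $Y_1,Y_0$ be random measures of total mass at least $m$. Suppose that $Y_1$ is $k$-clusterable
with probability at least $0.98$, that $Y_0$ is $\epsilon$-far with probability at least $0.98$, and
that $\TV(\Poi(Y_1),\Poi(Y_0))\le0.1$. Then $\mt(n,k)=\Omega(m)$.
\end{proposition}
\begin{proof}
A tester needs at least one sample, so assume $m$ is large. With probability at least $0.99$ the
process has at least $m/2$ points. In random order, these are independent samples from the normalized
measure. A tester with at most $m/2$ samples would therefore distinguish the two laws with advantage
at least $1/3-0.06>0.1$.
\end{proof}

Let $\mu$ be a probability measure and let $F\ge-1$ be bounded with $\int F\,d\mu=0$. The likelihood
ratio of $\Poi(M(1+F)\mu)$ with respect to $\Poi(M\mu)$ is $\Pi_F=\prod_y(1+F(y))$, where $y$ ranges
over the points of the process. For two such functions, under $\Poi(M\mu)$,
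\begin{equation}\label{eq:inner}
  \bE[\Pi_F\Pi_G]=\exp(M\ip{F,G}),\qquad\text{where }\ip{F,G}:=\int FG\,d\mu .
\end{equation}

\subsection{Ingredient 2: Overlap of random caps}

Let $\mu$ now be the uniform distribution on the unit sphere $S^{n-1}$. For $0<u\le1$, a
\emph{$u$-cap} is a set $\{y\in S^{n-1}:\ip{w,y}\ge\sqrt u\}$ with $|w|=1$. Write $\capm(u)$ for its
measure, and put $\capm(u)=0$ for $u>1$. The ball of squared radius $1-u$ centered at $\sqrt u\,w$
contains this cap. Conversely, every ball of squared radius $1-u$ meets the sphere in a subset of a
$u$-cap, because for $t>0$ the inequality $|y-tw|^2\le1-u$ implies
$\ip{w,y}\ge(u+t^2)/(2t)\ge\sqrt u$.

The square of a coordinate of $y\sim\mu$ has the $\mathrm{Beta}(\frac12,\frac{n-1}2)$ distribution.
A change of variable gives, for a normalizing constant $c_n$,
\[
  \capm(u)=(1-u)^{(n-1)/2}I(u),\qquad I(u)=c_n\int_0^1 s^{(n-3)/2}(1-s+us)^{-1/2}\,ds .
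\]
Here $I(0)=\frac12$, $I(1)=\Theta(n^{-1/2})$, $I(u)$ is decreasing, and $\sqrt u\,I(u)$ is
increasing. Hence for $0<u<1$ and $v>0$,
\begin{align}
  \Omega(n^{-1/2})\,(1-u)^{(n-1)/2}\le 2\,\capm(u)&\le(1-u)^{(n-1)/2},\label{eq:tail}\\
  \capm(v)&\le\capm(u)\cdot\max\{1,\sqrt{u/v}\}\cdot
     \exp\left(\tfrac{(n-1)(u-v)}{2(1-u)}\right).\label{eq:ratio}
\end{align}
The even moments of $\sqrt n\,y_1$ are at most those of a standard Gaussian, so also
\begin{equation}\label{eq:mgf}
  \bE\exp\left((ny_1^2+2)/4\right)\le\sqrt{2e}.
\end{equation}

Fix $u$ and let $p=2\,\capm(u)$. A \emph{random double cap} is a set
$A=\{y:|\ip{w,y}|\ge\sqrt u\}$ with $w\sim\mu$. Let $A,A'$ be independent random double caps with axes
$w,w'$, and put
\[
  \rho=\ip{w,w'},\qquad \omega=\rho^2+\tfrac1{n-1},\qquad X=\left|\frac{\mu(A\cap A')}{p}-p\right|\le1 .
\]
The functions $\phi=\mathbf 1_A/p-1$ and $\phi'=\mathbf 1_{A'}/p-1$ satisfy $|\ip{\phi,\phi'}|=X/p$.

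\begin{proposition}\label{prop:overlap}
For $n\ge3$, we have (a) $X\le 2p^{(1-\rho^2)/8}$, and (b) $X\le C\sqrt p\,\omega+3\omega^2$.
\end{proposition}
\begin{proof}
(a) A point $y\in A\cap A'$ satisfies $|\ip{w\pm w',y}|\ge2\sqrt u$ for one of the two signs. So it
lies in one of two double caps with threshold $s\sqrt u$, where
$s=\sqrt{2/(1+|\rho|)}\ge1+(1-\rho^2)/8$. The density of $|y_1|$ is log-concave, hence so is its tail
function, which equals $1$ at $0$. Each of the two double caps therefore has measure at most $p^s$,
and $X\le\max\{2p^{s-1},p\}$.

(b) Let $W_j$ be the squared norm of the projection of $\mathbf 1_A$ onto the spherical harmonics of
degree $j$. Then $W_0=p^2$, $\sum_jW_j=p$, and $W_j=0$ for odd $j$. The Funk--Hecke formula and
Laplace's integral for the normalized Gegenbauer polynomials (see \cite{AH12}) give
\[
  \mu(A\cap A')=\sum_jW_jG_j(\rho),\qquad
  G_j(\rho)=\bE_\zeta\left(\rho+\mathrm i\sqrt{1-\rho^2}\,\zeta\right)^j,
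\]
where $\zeta$ is a coordinate of a uniform point of $S^{n-2}$. The number in parentheses has squared
modulus at most $\min\{1,\rho^2+\zeta^2\}$. So $|G_2(\rho)|\le\omega$, and $|G_j(\rho)|\le3\omega^2$
for $j\ge4$. The zonal harmonic of degree $2$ is $g(y)=n\ip{w,y}^2-1$. It has $\|g\|_2^2\ge\frac12$
and $\|g\|_4\le C$, so H\"older's inequality gives $W_2=\ip{\mathbf 1_A,g}^2/\|g\|_2^2\le Cp^{3/2}$.
\end{proof}

\begin{lemma}\label{lem:remainder}
There are constants $J\ge5$ and $p_0>0$ with the following property. Let $e^{-n}\le p\le p_0$, and put
$L=\ln(1/p)$, $\Lambda=\frac n{16}\ln L$, and $R(z)=\sum_{j>J}z^j/j!$. Then
$\bE R(\Lambda X)\le p^2$.
\end{lemma}
\begin{proof}
Let $\alpha=e^{-10}/16$ and $J=\lceil6/\alpha\rceil$. Take $p_0$ small, so that $L$ and $n\ge L$ are
large. By \eqref{eq:tail}, $\bP[1-\rho^2\le s]\le s^{(n-1)/2}$. We show that each of three ranges
contributes at most $p^3$.

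If $1-\rho^2\le L^{-1/2}$, use $R(\Lambda X)\le e^\Lambda$. The contribution is at most
$L^{-(n-1)/4+n/16}\le e^{-3n}\le p^3$.

If $L^{-1/2}<1-\rho^2\le e^{-10}$, Proposition~\ref{prop:overlap}(a) gives
$\Lambda X\le2\Lambda e^{-\sqrt L/8}\le n$. The contribution is at most $e^{-5(n-1)+n}\le p^3$.

If $1-\rho^2>e^{-10}$, then $X\le Cp^\alpha\omega$. This follows from part (b) when
$\omega\le p^\alpha$, and otherwise from part (a), which gives $X\le2p^{2\alpha}$. So
$\Lambda X\le p^{\alpha/2}(n\rho^2+2)/4$. Since $R(\theta z)\le\theta^{J+1}e^z$ for $\theta\le1$,
\eqref{eq:mgf} bounds the contribution by $p^{\alpha(J+1)/2}\sqrt{2e}\le p^3$.
\end{proof}

\subsection{Light and heavy spheres}

\begin{lemma}\label{lem:light-heavy}
There are constants $\kappa,c>0$ with the following property. Let $p=2\,\capm(u)$ satisfy
$e^{-n}\le p\le p_0$, and let $r\ge1$ be an integer. There are random distributions $\cL,\cH$ on
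$S^{n-1}$ and a number $m\ge c\,pr^2n\ln\ln(1/p)$ such that:
\begin{enumerate}
\item $\cL$ is always supported on a union of $2Jr$ $u$-caps;
\item $\cH\ge\kappa\mu$ always, as measures; and,
\item $\TV(\Poi(m\cL),\Poi(m\cH))\le rp$.
\end{enumerate}
\end{lemma}
\begin{proof}
The map from $(a_1,\dots,a_J)$ to its first $J$ power sums has a nonzero (Vandermonde) Jacobian when
the $a_s$ are distinct. By the inverse function theorem there are positive numbers $a_s,b_s$ and
$\kappa\in(0,1)$ with
\[
  \sum_sa_s=1,\qquad\sum_sb_s=1-\kappa,\qquad\sum_sa_s^j=\sum_sb_s^j\quad(2\le j\le J).
\]
Draw independent random double caps $A_{i,s}$ for $i\in[r]$ and $s\in[J]$. Let $\mu_{i,s}$ be uniform
on $A_{i,s}$, and define the distributions
\[
  Y_i=\sum_sa_s\mu_{i,s},\qquad Y_i'=\kappa\mu+\sum_sb_s\mu_{i,s}.
\]
Put $\tau=\kappa p\Lambda/2$ and $m=\tau r(r+1)/2$. The hybrid measures
$Z_i=\tau\sum_{j\le i}jY_j'+\tau\sum_{j>i}jY_j$ all have mass $m$. Let $\cL=Z_0/m$ and $\cH=Z_r/m$.
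The first two claims are immediate. For the third, it suffices to show that
$\TV(\Poi(Z_{i-1}),\Poi(Z_i))\le p$.

The terms with $j<i$ supply a uniform background $B\mu$, where $B=\kappa\tau i(i-1)/2$. The measures
$Z_{i-1}$ and $Z_i$ arise from $B\mu+i\tau Y_i$ and $B\mu+i\tau Y_i'$ by adding one and the same
independent random measure. So it suffices to compare these two. Put $M=B+i\tau\ge\kappa\tau i^2/2$.
The two measures are $M(1+F)\mu$ and $M(1+G)\mu$, where
\[
  F=\frac{i\tau}M\sum_sa_s\phi_s,\qquad G=\frac{i\tau}M\sum_sb_s\phi_s,\qquad
  \phi_s=\mathbf 1_{A_{i,s}}/p-1 .
\]
By Cauchy--Schwarz and the Taylor expansion of \eqref{eq:inner},
\[
  4\,\TV^2\le\|\bE\Pi_F-\bE\Pi_G\|_2^2
  =\sum_{j\ge1}\frac{M^j}{j!}\left\|\bE F^{\otimes j}-\bE G^{\otimes j}\right\|^2_{L^2(\mu^j)},
\]
where the expectations are over the caps.

The joint cumulant of $F(y_1),\dots,F(y_j)$ is $(i\tau/M)^j\sum_sa_s^j$ times that of
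$\phi_1(y_1),\dots,\phi_1(y_j)$, and similarly for $G$. For $j=1$ it vanishes, by rotation
invariance. So $F$ and $G$ have the same joint cumulants, and hence the same joint moments, up to
order $J$. The terms with $j\le J$ are therefore zero.

Let $F',G'$ be independent copies of $F,G$. Since $\|\bE F^{\otimes j}\|^2=\bE\ip{F,F'}^j$, the
remaining terms sum to at most $2\,\bE R(M|\ip{F,F'}|)+2\,\bE R(M|\ip{G,G'}|)$. Now
\[
  M|\ip{F,F'}|\le\frac{i^2\tau^2}{Mp}\sum_{s,t}a_sa_tX_{s,t}\le\sum_{s,t}a_sa_t\,\Lambda X_{s,t},
\]
where each $X_{s,t}$ is distributed as $X$. The same holds for $G$ with the weights $b_sb_t$. On
$[0,\infty)$ the function $R$ is convex and increasing, and $R(0)=0$. So Lemma~\ref{lem:remainder}
gives $4\,\TV^2\le4\,\bE R(\Lambda X)\le4p^2$.
\end{proof}

\subsection{Proof of the lower bound}

\begin{theorem}\label{thm:few}
For small constant $\epsilon>0$, $n\ge3$, and $2\le k\le2^n$, we have
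$\mt(n,k)=\Omega(nk\log(2\log k))$.
\end{theorem}
\begin{proof}
Use balls of squared radius $1-u$. Suppose first that $k$ exceeds a large constant $k_0$. Apply
Lemma~\ref{lem:light-heavy} with $p=1/k$ and $r=\lfloor k/(2J)\rfloor$, so that $rp\le0.1$. Then
$\cL$ is $k$-clusterable. Any $k$ balls have $\mu$-measure at most $kp/2=1/2$, so $\cH$ is
$(\kappa/2)$-far. Proposition~\ref{prop:poisson} gives the bound.

For $k\le k_0$ we need only $\Omega(n)$, which follows from a slab construction like that of
\cite{DNS23}. Take $p=1/2$, and compare $\mu$ with the uniform distribution on a random double cap. By
\eqref{eq:inner} and Proposition~\ref{prop:overlap}(b), Poisson samples of mean size $m$ have
$\chi^2$-divergence at most $\bE e^{Cm\omega}-1$. By \eqref{eq:mgf} and Jensen's inequality, this is
at most $0.01$ when $m=cn$. Add $k-2$ isolated atoms, each as heavy as the sphere. One instance is then
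$k$-clusterable and the other is $\frac1{2k}$-far.
\end{proof}

\section{Lower Bounds for Many Clusters}\label{sec:many}

In this section $n$ and $d$ are larger than suitable constants, and $K(d):=\lceil d^{0.4d}\rceil$.

\subsection{Ingredient 1: Local linear systems}

\begin{definition}
A \emph{$d$-local system} is a matrix over $\bF_2$ with $N$ rows (equations) and $N/2$ columns
(variables), together with a map $\loc:[N]\to\bZ^d$, such that:
\begin{enumerate}
\item Each equation has $8$ variables, and each variable is in $16$ equations;
\item Equations that share a variable have locations within $\ell_\infty$-distance $2$;
\item At most $4^d$ equations have the same location; and,
\item Every set of at most $K(d)$ rows is linearly independent.
\end{enumerate}
\end{definition}
A disjoint union of $d$-local systems, translated far apart, is again $d$-local.

\begin{lemma}\label{lem:code}
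There is a $d$-local system with $N(d)$ equations, where $K(d)\le N(d)\le d^{0.6d}$.
\end{lemma}
\begin{proof}
Gallager \cite{Gal63} showed that for some $\delta>0$ and every large length divisible by $16$, there
is a binary code of relative distance at least $\delta$ in which each bit is in $4$ parity checks and
each check has $16$ bits.

Let $s=\lceil\sqrt d\rceil$. Consider the $2^d$-regular graph on $\bZ_s^d$ that joins $x$ to $x+v$ for
all $v\in\{\pm1\}^d$. It has $N(d)=2^{d-1}s^d$ edges. At each vertex, identify the incident edges with
the bits of Gallager's code of length $2^d$. The rows of our matrix are the edges, the columns are the
checks at all vertices, and an entry is $1$ if the edge is in the check. To define $\loc$, choose an
endpoint of the edge and replace each coordinate by its distance to $0$ in the cycle $\bZ_s$. The first
three conditions follow.

A nonempty set of rows with sum zero restricts to a codeword at each vertex. So it forms a subgraph of
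minimum degree at least $\delta2^d$. Start a $d$-step random walk at a vertex of this subgraph. The
walk stays in the subgraph with probability at least $\delta^d$. On the other hand, the coordinates of
its endpoint are independent. A coordinate takes a given value only if a $\mathrm{Bin}(d,\frac12)$
variable lies in a given arithmetic progression of difference at least $s/2$. By unimodality of the
binomial distribution, this has probability at most $4/\sqrt d$. So the subgraph has at least
$(\delta\sqrt d/4)^d>K(d)$ vertices, and it has at least as many edges.
\end{proof}

For a right-hand side $\sigma\in\bF_2^N$, let $\unsat(\sigma)$ be the least number of equations
violated by an assignment. We call $\sigma$ \emph{planted} if it is drawn uniformly from the column
space, and \emph{random} if it is drawn uniformly from $\bF_2^N$. In both cases $\sigma$ is uniform on
every independent set of rows. A planted $\sigma$ has $\unsat(\sigma)=0$. For random $\sigma$,
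Hoeffding's inequality gives
\begin{equation}\label{eq:unsat}
  \bP[\unsat(\sigma)<0.05N]\le2^{N/2}e^{-0.405N}\le e^{-N/20}.
\end{equation}

\subsection{Ingredient 2: Vertex cover by balls}

Given a $d$-local system, let $G_0$ be its conflict graph \cite{FGLSS96}. The vertices are the pairs
$(i,\alpha)$, where $\alpha$ is an assignment to the $8$ variables of equation $i$. Two vertices are
adjacent if they disagree on a variable. Form $G$ by replacing each edge of $G_0$ with a path of three
edges, and attaching a pendant edge to each $(i,\alpha)$. Then $G$ is triangle-free, its maximum degree
is at most a constant $\Delta$, and its edge set $E$ has size $\Theta(N)$.

Given $\sigma$, call the pendant edge at $(i,\alpha)$ \emph{inactive} if $\alpha$ satisfies equation
$i$. All other edges are \emph{active}. The number of active edges does not depend on $\sigma$.

\begin{proposition}\label{prop:vc}
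The minimum vertex cover of the active edges has size $\nu+\unsat(\sigma)$, where
$\nu:=|E(G_0)|+|V(G_0)|-N=\Theta(N)$.
\end{proposition}
\begin{proof}
Replacing an edge with a path of three edges raises the minimum by exactly one. Before these
replacements, we may assume that each active pendant edge is covered by its endpoint in $G_0$. The
vertices of $G_0$ outside the cover are then a set of consistent, satisfying partial assignments. The
largest such set has size $N-\unsat(\sigma)$.
\end{proof}

\begin{lemma}\label{lem:embed}
There are constants $\xi\in(0,\frac14]$ and $C$ such that, for every $d$-local system, there are points
$x_e\in\bR^{Cd}$, $e\in E$, with these properties:
\begin{enumerate}
\item The points of the edges at any one vertex lie in a ball of squared radius $1-2\xi$;
\item Edges whose points lie in one ball of squared radius $1-\xi$ have a common vertex; and,
\item For $t\ge1$, a ball of radius $t$ contains $x_e$ for at most $(Ct)^d$ edges $e$.
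\end{enumerate}
\end{lemma}
\begin{proof}
Let $\xi=1/(4\Delta)$ and $\tau=\xi/4$. Give $(i,\alpha)$ and its neighbours in $G$ the location
$\loc(i)$. Adjacent vertices then have locations within Euclidean distance $2\sqrt d$. Give each edge
the location of one endpoint. For $t\ge1$, a ball of radius $t\sqrt d$ contains at most $(Ct)^d$
lattice points, by a volume bound. So we can greedily colour the vertices with $2^{O(d)}$ colours, so
that vertices with locations within distance $(2/\tau+4)\sqrt d$ get different colours. Assign to the
colours unit vectors in $\bR^{O(d)}$ whose pairwise inner products lie in $[-\tau,\tau]$; random
vectors will do. Write $g_v$ for the vector of vertex $v$, and for $e=vw$ put
\[
  x_e=\left(\tau\,\loc(e)/\sqrt d,\;g_v+g_w\right).
\]
The third property follows from the lattice point count.

For the first, let $v$ have neighbours $w_1,\dots,w_j$. Use the center
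$(\tau\,\loc(v)/\sqrt d,\;g_v+\frac1j\sum_ig_{w_i})$. Its squared distance to each $x_{vw_i}$ is at
most $4\tau^2+1-1/j+4\tau\le1-2\xi$.

For the second, suppose that disjoint edges $e,f$ have points in such a ball. Then $|x_e-x_f|\le2$, so
their four endpoints have different colours. Hence $|x_e-x_f|^2\ge4-12\tau>4(1-\xi)$, a contradiction.
Pairwise intersecting edges of a triangle-free graph have a common vertex.
\end{proof}

\subsection{Ingredient 3: Tags}

We will place many copies of a sphere near each $x_e$, displaced by vectors that we call \emph{tags}. A
ball will be able to cover all of one copy, or the same small cap in every copy. The next lemma is used
to show that nothing in between is more efficient.

\begin{lemma}\label{lem:tags}
For large $q$ there are unit vectors $\hat z_1,\dots,\hat z_q$ in dimension $O(\log q)$, with pairwise
inner products less than $\frac12$, such that for every unit vector $\theta$ there is an index $j^*$
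with
\[
  \sum_{j\ne j^*}q^{1.5\ip{\hat z_j,\theta}^2}\le Cq .
\]
\end{lemma}
\begin{proof}
Let $D=\lceil10^5\ln q\rceil$, and draw $q$ independent vectors from $N(0,I_D/D)$. With probability
$1-o(1)$ they all have norm at least $0.99$. The matrix formed by any fixed $j$ of them has operator
norm at most $1+(\sqrt j+t)/\sqrt D$, except with probability $e^{-t^2/2}$ \cite{DS01}. Take
$t=2\sqrt{j\ln(eq/j)}$. The failure probabilities over all subsets sum to at most
$\sum_j(eq/j)^{-j}<0.6$. Fix a good outcome and normalize the vectors. For every $\theta$, the $j$-th
largest value of $\ip{\hat z_i,\theta}^2$ is at most
\[
  0.99^{-2}\left(\frac1{\sqrt j}+3\sqrt{\frac{\ln(eq/j)}D}\right)^2\le\frac{1.1}j+\frac{200\ln(eq/j)}D .
\]
Taking $j=2$ and letting $\theta$ bisect two of the vectors gives the bound on inner products. The
$j$-th largest term of the sum is at most $q^{1.65/j}(eq/j)^{0.01}$. This is $O(q^{0.84})$ for
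$2\le j\le\ln q$, and $O((q/j)^{0.01})$ for larger $j$. So the terms with $j\ge2$ sum to $O(q)$.
\end{proof}

\subsection{Main reduction}

\begin{theorem}\label{thm:many}
Let $c_0>0$ be a small constant and $d_n=\lfloor c_0n\rfloor$. For small constant $\epsilon>0$ and
$2^n<k\le2^{K(d_n)}$, we have $\mt(n,k)=\Omega(nk\log n)$.
\end{theorem}
\begin{proof}
\textbf{Parameters.}
Spheres and caps are taken in dimension $n'=\lceil n/2\rceil$. Let $u\le0.1$ be a small constant, and
put $p=2\,\capm(u)$ and $\beta=\frac{n'-1}{2(1-u)}$. By \eqref{eq:tail},
\begin{equation}\label{eq:L}
  (1-u)\beta u\le\ln(1/p)\le un' .
\end{equation}
For small constants $\eta,\eta'>0$, let $q=\lfloor\eta/p\rfloor$ and $r=\lfloor\eta'q\rfloor$.
Lemma~\ref{lem:light-heavy} gives $\cL,\cH$ and $m=\Omega(qn\log n)$ with
$\TV(\Poi(m\cL),\Poi(m\cH))\le\eta$. We choose $u$ small enough that the vectors of
Lemma~\ref{lem:tags} fit in dimension $n/5$. We choose $c_0$ afterwards, small in terms of $u$.

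Let $d\le d_n$ be least with $K:=K(d)\ge\log k$. Then $N(d)\le K(d-1)^2\le(\log k)^2$, and
$q\le2^{n/2}\le\sqrt k$. Take as many disjoint copies of the system in Lemma~\ref{lem:code} as
possible, subject to the first inequality below, where $N$ and $\nu$ refer to the union. The number of
copies is large, so the second inequality holds as well:
\begin{equation}\label{eq:budget}
  q(\nu+0.01N)\le k\le q(\nu+0.02N).
\end{equation}

\textbf{The distributions.}
Put $a=u/4$ and $a_0=(1-2\xi)a$. We use balls of squared radius $1+a_0$, and tags
$z_j=\sqrt{u+a_0}\,\hat z_j$. Given $\sigma$, draw an independent distribution $\cD_e$ for each edge
$e$. It is a copy of $\cH$ if $e$ is active, and a copy of $\cL$ otherwise. Let $\cD_\sigma$ be the
distribution of
\[
  (\sqrt a\,x_e,\;z_j,\;y),\qquad\text{where $e\in E$ and $j\in[q]$ are uniform and }y\sim\cD_e .
\]
This uses at most $Cd+n/5+n'\le n$ coordinates. For each pair $(e,j)$ these points lie on a unit
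sphere. A ball with center $(b,b',b'')$ meets the affine span of that sphere in a ball of squared
radius $1-v_{e,j}$ around $b''$, where
\[
  v_{e,j}=|\sqrt a\,x_e-b|^2+|z_j-b'|^2-a_0 .
\]
(The intersection is empty if $v_{e,j}>1$.)

\textbf{Planted instances are clusterable.}
Take a vertex cover of the active edges of size $\nu$. For each of its vertices and each $j$, use the
center $(b,z_j,0)$, where $b/\sqrt a$ is the center from the first part of Lemma~\ref{lem:embed}. Every
edge $e$ at that vertex has $v_{e,j}\le0$, so the whole sphere $(e,j)$ is covered.

For each inactive edge $e$ and each of the $2Jr$ caps supporting $\cD_e$, use the center
$(\sqrt a\,x_e,0,\sqrt u\,w)$, where $w$ is the axis of the cap. Here $v_{e,j}=u$ for every $j$, so one
ball covers this cap on all $q$ spheres. The total number of balls is at most $q\nu+2Jr|E|$. By
\eqref{eq:budget} this is at most $k$ when $\eta'$ is small.

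\textbf{Random instances are far.}
Say that a ball \emph{serves} $(e,j)$ if $v_{e,j}\le\xi a$. This implies
$|\sqrt a\,x_e-b|^2\le(1-\xi)a$ and $|z_j-b'|\le|z_j|/2$. Distinct tags are more than $|z_j|$ apart. So
all pairs served by one ball have the same tag, and by Lemma~\ref{lem:embed} their edges have a common
vertex. We claim that every ball satisfies
\begin{equation}\label{eq:leak}
  \sum_{(e,j)\text{ not served}}\capm(v_{e,j})\le C\eta+o(1),
\end{equation}
where $C$ does not depend on $\eta$ and $o(1)$ refers to $n\to\infty$.

Only edges with $|\sqrt a\,x_e-b|^2\le2$ contribute, and we restrict all sums to them. There are at
most $W:=(C\sqrt{2/a})^d$ such edges. Since $c_0$ is small, $We^{-\xi a(n'-1)/2}=o(1)$. Let $\theta$ be
a unit vector parallel to $b'$, and take $j^*$ from Lemma~\ref{lem:tags}. By \eqref{eq:tail}, the terms
with $j=j^*$ sum to at most $W\capm(\xi a)=o(1)$.

For the other terms we use \eqref{eq:ratio}. We have $v_{e,j}>\xi u/4$, and
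\[
  u-v_{e,j}=|z_j|^2-|z_j-b'|^2-|\sqrt a\,x_e-b|^2\le\ip{z_j,\theta}^2-|\sqrt a\,x_e-b|^2 .
\]
So these terms sum to at most
\[
  Cp\left(\sum_ee^{-\beta|\sqrt a\,x_e-b|^2}\right)
    \left(\sum_{j\ne j^*}e^{\beta\ip{z_j,\theta}^2}\right).
\]
By the second part of Lemma~\ref{lem:embed}, the first sum is at most
$\Delta+We^{-\beta(1-\xi)a}\le\Delta+1$. By \eqref{eq:L}, $\beta|z_j|^2\le1.25\beta u\le1.5\ln q$, so
the second sum is at most $Cq$. Since $pq\le\eta$, this proves \eqref{eq:leak}.

Now suppose $\unsat(\sigma)\ge0.05N$, which holds with probability at least $0.99$ by
\eqref{eq:unsat}. Fix any $k$ balls, and let $k_j$ of them serve a pair with tag $j$. By
Proposition~\ref{prop:vc}, at least $\nu+0.05N-k_j$ active edges $e$ have $(e,j)$ served by no ball.
Summing over $j$ and using \eqref{eq:budget} gives at least $0.03qN$ such pairs. By \eqref{eq:leak},
the $\mu$-measures covered on their spheres sum to at most $k(C\eta+o(1))\le0.01qN$, when $\eta$ is
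small. Since $\cH\ge\kappa\mu$, the uncovered mass is at least $0.02\kappa N/|E|=\Omega(1)$.

\textbf{Indistinguishability.}
Consider a Poisson sample from $\cD_\sigma$ of mean size $m|E|=\Omega(nk\log n)$. Given $\sigma$, the
parts that belong to different edges are independent. The bit $\sigma_i$ affects only the $256$ pendant
edges of equation $i$. Their joint laws $P_0,P_1$ under the two values of the bit satisfy
$\TV(P_0,P_1)\le\gamma:=256\eta$. So we can write $P_0=(1-\gamma)P+\gamma P_0'$ and
$P_1=(1-\gamma)P+\gamma P_1'$ for some laws $P,P_0',P_1'$.

The sample is therefore a randomized function of $(I,\sigma|_I)$, where $I$ contains each equation with
probability $\gamma$, independently of the others and of $\sigma$. If the rows in $I$ are linearly
independent, then $\sigma|_I$ is uniform in both the planted and the random case.

Join two equations if they share a variable. This graph has maximum degree at most $120$. A minimal
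dependent set of rows is connected and has more than $K$ elements. There are at most $N(120e)^K$
connected sets of size $K$. So for small $\eta$, the set $I$ is dependent with probability at most
$N(120e\gamma)^K\le k\,4^{-K}\le1/k$. Proposition~\ref{prop:poisson} completes the proof.
\end{proof}

\subsection{Beyond the threshold}

When $\log k$ exceeds $K$, we drop the spheres and give the copies of the system different weights. The
code hides all moments of order at most $K$, so only higher moments need to be matched. We do this by
interpolation at perfect squares, as in the dual polynomial for OR \cite{Spa08}.

\begin{lemma}\label{lem:signed}
Let $D\ge K$ be large integers. Put $t_0=(K/10)^2$, and $t_i=i^2$ for $K-1\le i\le D$. There are real
numbers $s_i$ with $s_0=1$, $\sum_{i\ne0}|s_i|t_i\le1$, and $\sum_is_it_i^j=0$ for all $K\le j\le D$.
\end{lemma}
\begin{proof}
Let $\lambda_i$ be the Lagrange basis polynomials for the nodes $t_{K-1},\dots,t_D$, and put
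$s_i=-\lambda_i(t_0)(t_0/t_i)^K$. Interpolating $t^{j-K}$ gives the moment conditions. We have
\[
  \prod_{j\in[D]\setminus\{i\}}\frac{j^2}{|j^2-i^2|}=\frac{2(D!)^2}{(D-i)!\,(D+i)!}\le2 .
\]
Dividing out the factors with $j\le K-2$ gives
$|\lambda_i(t_0)|\le|\lambda_i(0)|\le2i^{2K-4}/((K-2)!)^2$. Hence
\[
  \sum_{i\ne0}|s_i|t_i\le\frac{2t_0^K}{((K-2)!)^2}\sum_{i\ge2}\frac1{i^2}
  \le2K^4(e/10)^{2K}\le1.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:beyond}
For small constant $\epsilon>0$ and $k>2^{K(d_n)}$, we have $\mt(n,k)\ge n^{\Omega(n)}k/\log k$.
\end{theorem}
\begin{proof}
Let $d=d_n$, $K=K(d)$, and $D=\lceil\log k\rceil$. Here $N,\nu,E$ refer to a single copy of the system
in Lemma~\ref{lem:code}. Use balls of squared radius $1-2\xi$, and let $\pi_\sigma$ be the distribution
of $x_e$ for a uniform active edge $e$. The probability of a given sequence of $j$ edges depends on at
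most $j$ bits of $\sigma$. So for $j\le K$, the law of $j$ samples from $\pi_\sigma$ is the same for
planted and for random $\sigma$.

Since $N\le K^2\le(\log k)^2$, there is an integer $T$ with $T(\nu+0.01N)\le k\le T(\nu+0.02N)$. Place
$T$ copies of the point set far apart. Each copy independently draws an index $i$ with probability
$|s_i|/\|s\|_1$, and receives the measure $ht_i\pi_\sigma$, where $h=1/(100D)$. In the measure $Y_1$,
the copy's $\sigma$ is planted if $s_i>0$ and random otherwise. In $Y_0$ the roles are reversed. Note
that $i\ne0$ has probability at most $1/t_0$.

By Markov's inequality, with probability at least $0.99$ at most $0.01T$ copies have $i\ne0$. In that
case $Y_1$ is covered by $T\nu+0.01TN\le k$ balls.

For $Y_0$, use Markov's inequality and \eqref{eq:unsat}. With probability at least $0.98$, the total
mass is at most $2Tht_0$ and at least $0.8T$ copies have $\unsat(\sigma)\ge0.05N$. By
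Proposition~\ref{prop:vc} and Lemma~\ref{lem:embed}, any $k$ balls then miss at least $0.02TN$ active
edges. Each has mass at least $ht_0/|E|$, so $Y_0$ is $\Omega(1)$-far.

Finally, the total variation distance between the two Poisson samples from one copy is at most
\[
  \frac1{\|s\|_1}\sum_{j>K}\left|\sum_is_i\,e^{-ht_i}\frac{(ht_i)^j}{j!}\right| .
\]
Expand the exponential. All terms of total degree at most $D$ cancel, and $ht_i\le D/100$. So the
distance is at most $\sum_{j>D}(D/50)^j/j!\le2^{-D}/10$. Over $T\le k$ copies it is at most $0.1$. Both
measures have mass at least
\[
  Tht_0=\Omega\left(\frac{K^2}N\cdot\frac k{\log k}\right)
       =\Omega\left(d^{0.2d}\cdot\frac k{\log k}\right),
\]
so Proposition~\ref{prop:poisson} gives the result.
\end{proof}

\section{Upper Bounds}\label{sec:upper}

In this section $n,k\ge2$ and $0<\epsilon\le\frac12$. We will use the following \emph{pruning} step
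twice. Given $T>k$ balls, assign each covered point to the first ball that contains it, and discard the
$T-k$ balls with the least assigned mass. This loses mass at most $(T-k)/k$.

\subsection{Fewer samples than clusters}

The next lemma is the smoothed Good--Toulmin estimator of \cite{OSW16}. We include the calculation
because we need relative error.

\begin{lemma}[\cite{OSW16}]\label{lem:gt}
For $t\ge2$ and $r>0$ there is $h:\bZ_{\ge0}\to\bR$ with $h(0)=0$ and $|h|\le2e^{rt}$ such that, for a
Poisson variable $N$ of any mean $\lambda$,
\[
  \left|\bE h(N)-(1-e^{-t\lambda})\right|\le3e^{-r}(1-e^{-t\lambda}).
\]
\end{lemma}
\begin{proof}
Let $P$ be Poisson with mean $r$, and put $h(i)=1-(1-t)^i\,\bP[P\ge i]$. Then
$|h|\le1+\bE t^P\le2e^{rt}$. Write $y=(t-1)\lambda$. For $i\ge1$ we have
$\bP[P<i]=\int_r^\infty e^{-s}\frac{s^{i-1}}{(i-1)!}\,ds$, so
\[
  \bE h(N)-(1-e^{-t\lambda})=e^{-\lambda}\sum_{i\ge1}\frac{(-y)^i}{i!}\,\bP[P<i]
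  =e^{-\lambda}\int_r^\infty e^{-s}g'(s)\,ds,
\]
where $g(s)=\sum_{i\ge0}(-ys)^i/(i!)^2=\frac1\pi\int_0^\pi\cos(2\sqrt{ys}\sin\theta)\,d\theta$. The
integral representation shows that $|g|\le1$ and $|g'|\le y$. Estimating both directly and by parts,
the error is at most $e^{-r}\min\{y,2\}\le3e^{-r}(1-e^{-t\lambda})$.
\end{proof}

\begin{theorem}\label{thm:two-sided}
$\mt(n,k)\le(n/\epsilon)^{O(n)}\cdot k/\log k$.
\end{theorem}
\begin{proof}
Let $s=\lceil240n/\epsilon\rceil$. The \emph{cells} are the translates of $[0,s-3]^n$ by the points of a
uniformly shifted copy of $s\bZ^n$. No unit ball meets two cells. A given point lies outside all cells
with probability at most $\epsilon/80$. So with probability at least $0.9$, the mass outside the cells
is at most $\epsilon/8$. Fix such a shift.

Each cell can be covered by $W=\lceil s\sqrt n\rceil^n$ unit balls. Unions of $W$ balls have VC
dimension $O(nW\log W)$. By the $\epsilon$-net theorem \cite{BEHW89}, there is an integer
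$B=(n/\epsilon)^{O(n)}$, with $B\ge W/\epsilon$, that has the following property. For $B$ samples from
any distribution, with probability at least $1-\epsilon/32$, every union of at most $W$ balls that
contains the samples has mass at least $1-\epsilon/32$. If $\ln k<B^3$, the VC dimension bound for the
consistency tester already proves the theorem. So assume $\ln k\ge B^3$, and set
\[
  b=\ln\frac{16B}\epsilon,\qquad M=\frac{16(1+b)k}\epsilon,\qquad
  r=\ln\frac{300B}\epsilon,\qquad t=\frac{\ln k}{10Br}\ge2 .
\]

\textbf{The tester.}
Draw $B$ independent Poisson batches, each of mean size $M/t$. Let $N_{Q,i}$ be the number of points of
batch $i$ in cell $Q$, and let $x_{Q,i}$ be the first of them. Write $\cov$ for the least number of unit
balls that cover a set of points. With $h$ from Lemma~\ref{lem:gt}, compute
\[
  Z=\sum_Q\left[h(N_{Q,1})+\big(\cov(x_{Q,1},\dots,x_{Q,B})-1\big)\prod_{i=1}^Bh(N_{Q,i})\right].
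\]
The second term is zero if some batch misses $Q$. Accept if $Z\le(1+\epsilon/8)k$. The expected sample
size is $BM/t=(n/\epsilon)^{O(n)}k/\log k$. Stopping at $100$ times this size adds at most $0.01$ to the
error probability.

\textbf{Mean and variance.}
For a cell of positive mass, put $\pi_Q=1-e^{-M\cD(Q)}$. Let $f_Q\ge1$ be the expected value of $\cov$
on $B$ samples from $\cD$ conditioned on $Q$. Define
\[
  \Phi=\sum_Q\left[\pi_Q+\pi_Q^B(f_Q-1)\right].
\]
Given the counts, the points $x_{Q,i}$ are independent samples from that conditional distribution.
Since $3e^{-r}=\epsilon/(100B)$, Lemma~\ref{lem:gt} gives $|\bE Z-\Phi|\le\epsilon\Phi/50$.

The summands of $Z$ are independent. Each is at most $W(2e^{rt})^B=W2^Bk^{0.1}\le k^{0.2}$ in absolute
value, and is nonzero with probability at most $M\cD(Q)$. So $\mathrm{Var}\,Z\le k^{0.4}M\le k^{1.5}$.
By Chebyshev's inequality, $|Z-\bE Z|\le\epsilon k/20$ with probability at least $0.9$. It remains to
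show that $\Phi\le k$ for clusterable $\cD$, and that $\Phi>(1+\epsilon/4)k$ for $\epsilon$-far $\cD$.

\textbf{Correctness.}
If $\cD$ is clusterable then $\Phi\le\sum_Qf_Q\le k$, since no ball meets two cells.

Conversely, suppose $\Phi\le(1+\epsilon/4)k$. Call a cell \emph{small} if $M\cD(Q)<b$, and \emph{large}
otherwise. A small cell has $\pi_Q\ge M\cD(Q)/(1+b)$. So the small cells have total mass at most
$(1+b)\Phi/M\le\epsilon/8$. A large cell has $\pi_Q^B\ge1-\epsilon/16$. So the values $f_Q$ of the
large cells sum to at most $\Phi/(1-\epsilon/16)\le(1+\epsilon/3)k$.

In each large cell, draw $B$ points and cover them with as few balls as possible. The expected mass that
these balls miss in the large cells is at most $\epsilon/16$. Their total number $T$ is a sum of
independent variables in $[0,W]$, with $\bE T\le(1+\epsilon/3)k$. So $\mathrm{Var}\,T\le2Wk$, and
pruning to $k$ balls loses at most $\epsilon/3+\sqrt{2W/k}$ in expectation. Hence some $k$ balls miss
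mass at most
\[
  \frac\epsilon8+\frac\epsilon8+\frac\epsilon{16}+\frac\epsilon3+\sqrt{2W/k}<\epsilon,
\]
and $\cD$ is not $\epsilon$-far.
\end{proof}

\subsection{The consistency tester}

The factor $\log k$ in the VC dimension bound allows every point to be near the boundary of every ball.
We avoid it by observing that points near many balls can be covered with a few extra balls.

\begin{theorem}\label{thm:one-sided}
The consistency tester succeeds with $O\left(\frac{nk}\epsilon\log\frac\ell\epsilon\right)$ samples.
\end{theorem}
\begin{proof}
Let $\cD$ be $\epsilon$-far, and let $S$ be a sample of size $m=\lambda nk$, where
$\lambda=\lceil\frac{C_1}\epsilon\log\frac\ell\epsilon\rceil$ for a large constant $C_1$. Write $B(x)$
for the unit ball at $x$, and $B^+(x)$ for the ball of squared radius $1+1/n$. Let
$H=\lceil C/\epsilon^2\rceil$. Given $k$-tuples of points $a$ and $b$, call a point \emph{deep} if it
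lies in at least $H$ of the balls $B^+(a_i)$, and put
\[
  U(a,b)=\{\text{deep points}\}\cup\bigcup_i\big(B(b_i)\cap B^+(a_i)\big).
\]

\textbf{Every $U(a,b)$ has mass at most $1-\epsilon/2$.}
If $k<H$ there are no deep points, and this is clear. Otherwise add $\lfloor\epsilon k/4\rfloor$
independent balls $B(a_i+w/\sqrt n)$, with $i\in[k]$ and $w\in S^{n-1}$ uniform. Let $x\in B^+(a_i)$ and
$t=|x-a_i|$. With probability at least an absolute constant $c$, we have $\ip{w,x-a_i}\ge t/\sqrt n$.
In that case
\[
  |x-a_i-w/\sqrt n|^2\le t^2+(1-2t)/n\le1,
\]
by convexity on $0\le t\le\sqrt{1+1/n}$. So a deep point is missed by all the added balls with
probability at most $e^{-cH\epsilon/8}\le\epsilon/4$. For some outcome, the added balls and the balls
$B(b_i)$ cover all of $U(a,b)$ except mass $\epsilon/4$. After pruning, $k$ balls have mass at least
$\cD(U(a,b))-\epsilon/2$. This is at most $1-\epsilon$, which proves the claim.

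\textbf{Rounding the centers.}
Let $j=\lceil n/\log k\rceil$, so that $j\le n$, $n/j\le\ell$, and $k^{j-1}\le2^n$. Let
$\delta=\sqrt\epsilon/(16n)$. For a finite set $Z$, let $\cN(Z)$ be the set of points of $\delta\bZ^n$
within distance $2/\sqrt j$ of an average of $j$ points of $Z$, with repetition allowed. We claim that
if $k$ unit balls cover $S$, then some $U(a,b)$ with $a\in\cN(S)^k$ misses at most $\epsilon m/16$
points of $S$.

Assign each sample point to a ball that contains it. By projection, we may assume that each center $b_i$
is in the convex hull of its assigned points. Unused centers are moved to a sample point. Then $b_i$ is
the mean of a distribution on sample points within distance $1$ of it. The average of $j$ independent
draws has expected squared distance at most $1/j$ from $b_i$, so some average is within $1/\sqrt j$.
(This is Maurey's argument \cite{Pis81}.)

Round each coordinate of $b_i$ to an adjacent multiple of $\delta$, independently and without bias. The
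result $a_i$ is in $\cN(S)$, and $|a_i-b_i|^2\le\frac1{2n}$. For a point $x$ assigned to $b_i$, the
variable $2\ip{a_i-b_i,x-b_i}$ has mean zero and variance at most $\delta^2$. By Chebyshev's inequality,
$x\notin B^+(a_i)$ has probability at most $4n^2\delta^2\le\epsilon/16$. Some rounding therefore
satisfies the claim.

\textbf{Counting.}
Let $Z$ have $2m$ points. The number of averages is at most $(3em/j)^j\le k\,2^n(3e\lambda)^n$. By a
volume bound, each has at most $(C/(\delta\sqrt{nj}))^n\le(C\ell/\epsilon)^n$ lattice points within
distance $2/\sqrt j$. So $|\cN(Z)|\le k(C\lambda\ell/\epsilon)^n$. The number of multisets $a$ of size
$k$ from $\cN(Z)$ is then at most $(C\lambda\ell/\epsilon)^{nk}$.

Fix $a$, and let $Z_i$ be the points of $Z\cap B^+(a_i)$ that are not deep. Then $\sum_i|Z_i|\le2mH$,
and $U(a,b)\cap Z$ is determined by the sets $B(b_i)\cap Z_i$. Balls have VC dimension $n+1$. By the
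Sauer--Shelah--Perles lemma and the AM--GM inequality, the number of possibilities is at most
\[
  \prod_i\left(e+\frac{e|Z_i|}{n+1}\right)^{n+1}\le(e+2e\lambda H)^{(n+1)k}.
\]
In all, the sets $U(a,b)$ with $a\in\cN(Z)^k$ have $\exp(O(nk\log(\lambda\ell/\epsilon)))$ traces on
$Z$.

\textbf{Double sampling.}
Draw a second sample $S'$ of size $m$, and let $Z=S\cup S'$. Suppose the tester accepts $S$. Then with
probability at least $\frac12$, the set $U(a,b)$ found above misses at least $\epsilon m/4$ points of
$S'$, while it misses at most $\epsilon m/16$ points of $S$. Note that $\cN(S)\subseteq\cN(Z)$. Given
$Z$, the partition into $S$ and $S'$ is uniform. By Hoeffding's inequality, a fixed trace is split this
unevenly with probability at most $e^{-\epsilon m/32}$. So the tester accepts with probability at most
\[
  2\exp\big(O(nk\log(\lambda\ell/\epsilon))-\epsilon\lambda nk/32\big)\le\tfrac13 .\qedhere
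\]
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Theorems~\ref{thm:two-sided} and~\ref{thm:one-sided}. When $n$ exceeds a constant
$n_0$, Theorems~\ref{thm:few}, \ref{thm:many}, and~\ref{thm:beyond} cover all $k\ge2$, and each gives
one of the two terms in the minimum.

For $n\le n_0$ it suffices to prove $\Omega(k/\log k)$. Consider distributions on $[4k]$ whose nonzero
probabilities are at least $\frac1{4k}$. Distinguishing support size at most $k$ from support size at
least $3k$ requires $\Omega(k/\log k)$ samples (\cite{WY19}, as stated in \cite[Section 2.1]{BFH21}).
Place the $4k$ points on a line, at distance $3$ apart. Distributions of the first kind are
$k$-clusterable, and those of the second kind are $\frac12$-far.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:critical}]
Let $c,C$ be the constants of Theorem~\ref{thm:main}. If $n$ is at most a small multiple of $n^*$, then
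$n^{Cn}\le\sqrt{\log k}$. A one-sided tester must accept every sample of at most $k$ points, since the
uniform distribution on that sample is $k$-clusterable. If $n$ is at least a large multiple of $n^*$,
then $n^{cn}/\log k\ge n\log(2n)$, so both bounds in Theorem~\ref{thm:main} are
$\Theta(nk\log(2\ell))$.
\end{proof}

\section{Remarks}

The quantity $n^{\Theta(n)}$ appears in the two bounds for the same geometric reason. Euclidean space
can be cut, at small cost, into cells that need $n^{O(n)}$ balls each. Yet it holds local codes of
constant rate and distance $n^{\Omega(n)}$. We have not determined the constant in this exponent, so the
critical dimension is known only up to a constant factor. We also leave open the optimal dependence on
$\epsilon$ for two-sided testers. All of our bounds concern sample size, and we make no claims about
running time.

\end{document}
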